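# Bounding Tail Probabilities of Symmetric Pólya Frequency Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace's continued fraction for the Gaussian Mills ratio is generated by a differential recursion which makes sense for other densities. We show that for every smooth symmetric Pólya frequency density, its convergents give nested upper and lower bounds for the tail probability at every $x>0$, and that square-root bounds of the Birnbaum–Sampford type hold at every level. The $k$-th convergent has error at most $1/(\exp(\sqrt{2k+2}\,x/\sigma)-1)$, where $\sigma^2$ is the variance, and this exponent is asymptotically optimal for the class. For a fixed density, the logarithm of the error divided by $\sqrt k$ tends to $-2x/\sqrt\gamma$, where $\gamma\ge0$ is the variance of the Gaussian component. We also determine when the relative error of the square-root bounds tends to zero uniformly on $[0,\infty)$.

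## 1 Introduction

Let $\phi$ be the standard Gaussian density and $\Phi$ its distribution function. Many inequalities for Gaussian tails stem from the formula

$$\frac{\phi(x)}{1-\Phi(x)}=x+\cfrac{1}{x+\cfrac{2}{x+\cfrac{3}{\ddots}}},\qquad x>0, \tag{1}$$

of Laplace (1805). Stopping at the term $k/x$ gives an upper bound for $1-\Phi(x)$ if $k$ is even and a lower bound if $k$ is odd. The first two are those of Gordon (1941). If the last $x$ is replaced with $x/2+\sqrt{x^2/4+k+1}$, the inequality is reversed and extends to $x=0$. For $k=0,1$ this gives the bounds

$$\frac{2\phi(x)}{x+\sqrt{x^2+4}}<1-\Phi(x)<\frac{4\phi(x)}{3x+\sqrt{x^2+8}} \tag{2}$$

of Birnbaum (1942) and Sampford (1953), and the general case is due to Shenton (1954). Dümbgen (2010) deduced all these inequalities, and sharper ones, from a single lemma about a Riccati expression. Further Gaussian approximations are given by Avram (2013) and Gasull and Utzet (2014).

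The proof of Dümbgen's lemma uses nothing but differentiation. This suggests asking which property of $\phi$ is responsible for the bounds. For a positive, infinitely differentiable density $f$ with tail function $S(x):=\int_x^\infty f(y)\,dy$, the same calculation leads to the functions $q_0:=0$, $b_0:=-f'/f$ and

$$q_{k+1}:=q_k+b_k',\qquad b_{k+1}:=b_k-\frac{q_{k+1}'}{q_{k+1}} . \tag{3}$$

They define continued fractions and approximation errors

$$h_k:=b_0+\cfrac{q_1}{b_1+\cfrac{q_2}{\ddots\ b_{k-1}+\cfrac{q_k}{b_k}}},\qquad \Delta_k:=\frac f{h_k}-S .$$

For $f=\phi$ we get $b_k(x)=x$ and $q_k=k$, as in (1).

Our answer is that symmetry and total positivity suffice. Let $\mathcal F$ be the class of densities with characteristic function

$$\hat f(t)=e^{-\gamma t^2/2}\prod_j\frac1{1+t^2/s_j^2},\qquad \sigma^2:=\gamma+2\sum_js_j^{-2}<\infty, \tag{4}$$

where $\gamma\ge0$, $s_j>0$, and the product is infinite if $\gamma=0$. By Schoenberg (1951), these are precisely the even, infinitely differentiable Pólya frequency densities. The class contains the Gaussian, logistic and hyperbolic secant densities, and it is closed under scaling and convolution.

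The approximations $f/h_k$ themselves are old. They arise from the confluent $\varepsilon$-algorithm of Wynn (1960) and the $G$-transformation of Gray, Atchison and McWilliams (1971). Gray and Wang (1991) and Gaudreau, Slevinsky and Safouhi (2012) applied such transformations to tail probabilities. Recursion (3) is a form of the Toda equations, whose relation to Hankel determinants and orthogonal polynomials is classical; see Van Assche (2019). For one-sided totally positive sequences, Arms and Edrei (1970) studied the convergence of the Padé table. We are not aware of earlier results on the sign or size of $\Delta_k$ for the class $\mathcal F$.

Section 2 collects identities and facts about total positivity. In Section 3 we prove that the $f/h_k$ are nested bounds on $(0,\infty)$ for all $f\in\mathcal F$, and that no other even density has all $q_k$ positive. The main tool is a maximum principle in the two variables $x$ and $k$. Section 4 contains an error bound which depends on $f$ only through its variance, as well as the limit of $k^{-1/2}\log|\Delta_k(x)|$. Section 5 extends (2) and its higher-order versions to $\mathcal F$.

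## 2 First Steps

### 2.1 The origin of the recursion

We allow for an arbitrary last denominator $g$ by setting

$$h_0[g]:=g,\qquad h_{k+1}[g]:=h_k[b_k+q_{k+1}/g],\qquad \Delta_k[g]:=f/h_k[g]-S .$$

Thus $h_k=h_k[b_k]$. With $G_k[g]:=g^2-b_kg-q_k-g'$, differentiation gives $\Delta_0[g]'=fG_0[g]/g^2$, and (3) is designed so that

$$G_k[b_k]=-q_{k+1},\qquad G_k[b_k+q_{k+1}/g]=-\frac{q_{k+1}}{g^2}\,G_{k+1}[g].$$

For $f=\phi$ this is the induction step in Dümbgen's Lemma 1. In general, the signs of $b_k$ and $q_k$ are no longer visible, and we need other representations.

### 2.2 Determinants and polynomials

Symmetry is not used in this subsection. For a smooth function $u$, let $T_0(u):=1$ and

$$T_k(u):=\det\bigl((-1)^ju^{(i+j)}\bigr)_{i,j=0}^{k-1},$$

and write $T_k:=T_k(f)$. We work on an interval on which $f$ is smooth and $T_1,\dots,T_n>0$. The formulae below hold whenever the determinants in their denominators are among $T_0,\dots,T_n$.

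Sylvester's identity reads $T_{k-1}T_{k+1}=T_k'^2-T_kT_k''$. With $m_k:=T_{k+1}/T_k$, it shows by induction that (3) is solved by

$$q_k=-(\log T_k)''=\frac{m_k}{m_{k-1}}\quad(k\ge1),\qquad b_k=-(\log m_k)' . \tag{5}$$

Now fix $x$, let $D$ denote differentiation, and set $L(p):=p(D)f(x)$ for polynomials $p$. Take the determinant with rows $(f^{(i+j)}(x))_{j=0}^k$ for $0\le i<k$ and last row $(z^j)_{j=0}^k$, and normalize it to a monic polynomial $\pi_k(z)$. Then $L(p\pi_k)=0$ if $\deg p<k$, and $L(\pi_k^2)=(-1)^km_k$. The coefficient of $z^{k-1}$ in $\pi_k$ is $-T_k'/T_k$. Hence the three-term recursion for orthogonal polynomials takes the form

$$\pi_{k+1}(z)=(z+b_k)\pi_k(z)+q_k\pi_{k-1}(z). \tag{6}$$

For $\varepsilon=\pm1$ and $s\ge0$ we define

$$A_{\varepsilon,s}(y):=\int_0^\infty e^{-st}f(y+\varepsilon t)\,dt,\qquad\text{so that}\qquad (D-\varepsilon s)A_{\varepsilon,s}=-\varepsilon f .$$

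**Lemma 1.** *Let $v_k:=\varepsilon^k\pi_k(\varepsilon s)$ and $a_k:=(-\varepsilon)^k\pi_k(D)A_{\varepsilon,s}(x)$. With the conventions $q_0v_{-1}:=0$ and $q_0a_{-1}:=f(x)$, we have at the point $x$*

$$v_k=T_k(sf-\varepsilon f')/T_k,\qquad a_k=T_{k+1}(A_{\varepsilon,s})/T_k, \tag{7}$$

$$v_{k+1}=(s+\varepsilon b_k)v_k+q_kv_{k-1},\qquad q_ka_{k-1}=(s+\varepsilon b_k)a_k+a_{k+1}, \tag{8}$$

$$v_ka_{k-1}+v_{k-1}a_k=m_{k-1}\qquad(k\ge1). \tag{9}$$

**Proof of Lemma 1.** In the determinant defining $\pi_k(\varepsilon s)$, subtract $\varepsilon s$ times each column from the next one. The last row becomes $(1,0,\dots,0)$, and the formula for $v_k$ follows. In $\det(A_{\varepsilon,s}^{(i+j)})_{i,j=0}^k$, subtract $\varepsilon s$ times each row from the next one, and move the first row to the bottom. The first $k$ rows are now $-\varepsilon(f^{(i+j)})_{j}$, which gives the formula for $a_k$.

The recursions (8) follow from (6), from the differential equation for $A_{\varepsilon,s}$, and from $L(\pi_0)=f(x)$ and $L(\pi_k)=0$ for $k\ge1$. By (8), the left-hand side of (9) equals $f(x)$ for $k=1$ and is multiplied by $q_k$ when $k$ increases to $k+1$. ∎

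**The exact last denominator.** For $\varepsilon=1$ and $s=0$ we have $A_{\varepsilon,s}=S$. In this case we write $P_k(x)$ and $E_k(x)$ for $v_k$ and $a_k$. Let $Q_k$ satisfy the same recursion as $P_k$, starting from $Q_0=0$ and $Q_1=1$. Then $h_{k-1}=P_k/Q_k$, and (8) yields

$$(-1)^kE_k=P_kS-Q_kf,\qquad \Delta_{k-1}=(-1)^{k-1}E_k/P_k, \tag{10}$$

the latter wherever $P_k\ne0$. Moreover,

$$E_k'=-q_kE_{k-1}=-b_kE_k-E_{k+1}. \tag{11}$$

For $k=0$ this says $S'=-f$. If it holds up to index $k$, then (3) gives $(q_kE_{k-1})'=-b_kq_kE_{k-1}-q_kE_k$. Differentiating $E_{k+1}=q_kE_{k-1}-b_kE_k$ then gives $E_{k+1}'=-(q_k+b_k')E_k$, as required.

As long as $E_0,\dots,E_k>0$, we define $g_k^*:=-E_k'/E_k$ and $r_k:=E_{k+1}/E_k$, and we set $r_{-1}:=0$. By (11) and (3),

$$g_0^*=f/S,\qquad g_k^*=b_k+r_k,\qquad g_k^*r_{k-1}=q_k, \tag{12}$$

$$r_k'=g_k^*r_k-q_{k+1},\qquad (g_k^*)'=g_k^*r_k-q_k=g_k^*(r_k-r_{k-1}). \tag{13}$$

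In particular $h_k[g_k^*]=f/S$, which leads to the following rule.

*Recipe.* Suppose that $b_0,\dots,b_{k-1}\ge0$ and $q_1,\dots,q_k>0$ at $x$. Then $(-1)^k\Delta_k[g](x)$ is strictly decreasing in $g(x)>0$ and vanishes at $g(x)=g_k^*(x)$. So every positive bound for $g_k^*$ gives a bound for $S$.

### 2.3 Total positivity

A function $u$ is *totally positive* if $\det(u(x_i-y_j))\ge0$ for all $x_1<\dots<x_k$, all $y_1<\dots<y_k$ and all $k$. A Pólya frequency density is a totally positive probability density. We use the following results of Schoenberg (1951) and Karlin (1968, Chapters 2, 5 and 7).

- **(TP1)** A density is totally positive if and only if the reciprocal of its two-sided Laplace transform has the form $e^{-\gamma z^2/2+\delta z}\prod_j(1+\alpha_jz)e^{-\alpha_jz}$, with $\gamma\ge0$, real $\delta,\alpha_j$ and $0<\gamma+\sum_j\alpha_j^2<\infty$.
- **(TP2)** If $f$ is such a density, then all $A_{\varepsilon,s}$, including $S$, are totally positive, being convolutions of totally positive functions.
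- **(TP3)** If $u$ is totally positive, then $T_k(u)\ge0$ wherever $u$ is smooth. If $u$ is smooth and $T_k(u)>0$ on $\mathbb R$ for all $k$, then $u$ is totally positive.
- **(TP4)** A linear combination of $k$ translates of a totally positive function $u$ has at most $k-1$ sign changes. By passing to the limit, so does $p(D)u$ if $\deg p<k$ and $u\in C^{k-1}$.

## 3 Continued Fractions and Nested Bounds

**Theorem 1.** *Let $f$ be a positive, even, infinitely differentiable density. Recursion (3) yields $q_k>0$ on $\mathbb R$ for all $k\ge1$ if and only if $f\in\mathcal F$. In this case all $E_k$ are positive on $\mathbb R$, and*

$$0\le b_0\le b_1\le b_2\le\cdots,\qquad g_0^*\le g_1^*\le g_2^*\le\cdots\qquad\text{on }[0,\infty). \tag{14}$$

*Furthermore,*

$$\Delta_0>\Delta_2>\Delta_4>\cdots>0>\cdots>\Delta_5>\Delta_3>\Delta_1\qquad\text{on }(0,\infty), \tag{15}$$

*and each relative error $|\Delta_k|/S$ is decreasing on $(0,\infty)$.*

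In view of (5), the equivalence is close to (TP1) and (TP3), and the main point is (14). Since $q_k'=q_k(b_{k-1}-b_k)$ and $r_k'=r_k(g_k^*-g_{k+1}^*)$, it implies that all $q_k$ and $r_k$ are non-increasing on $[0,\infty)$.

We first prove (14) for finite convolutions of Laplace densities, where the recursion terminates. The tool is a variant of Kato's inequality.

**Lemma 2.** *Let $y_1,\dots,y_n$ be real-analytic on $[0,\infty)$ with nonnegative limits at infinity. Suppose that*

$$-y_k''=z_{k+1}-2z_k+z_{k-1}\qquad(1\le k\le n),$$

*where $\operatorname{sign}z_k=\operatorname{sign}y_k$ for $1\le k\le n$ and $z_0=z_{n+1}=0$. Then $N:=\sum_k\max(-y_k,0)$ is non-increasing.*

**Lemma 3.** *Let $f$ be given by (4) with $\gamma=0$ and $M\ge2$ numbers $s_1<\dots<s_M$. On $[0,\infty)$, with one-sided derivatives at $0$, we have $T_1,\dots,T_M>0$ and $E_0,\dots,E_{M-1}>0$, and (14) holds up to index $M-1$.*

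**Proof of Lemma 2.** Each $y_k$ vanishes identically or has isolated zeros. Away from the isolated zeros, split $\{k:y_k<0\}$ into maximal blocks $\{i,\dots,j\}$ of consecutive indices. Such a block contributes

$$(z_{j+1}-z_j)+(z_{i-1}-z_i)>0$$

to $N''$. At an isolated zero, $N'$ can only jump upwards. So $N$ is convex, and since it tends to $0$, it is non-increasing. ∎

**Proof of Lemma 3.** Here $f\in C^{2M-2}(\mathbb R)$, and partial fractions give $f(x)=\sum_j\beta_je^{-s_j|x|}$ with all $\beta_j\ne0$. By the Cauchy–Binet formula,

$$T_k(x)=\sum_{J\subset\{1,\dots,M\},\ |J|=k}C_J\exp\Bigl(-x\sum_{j\in J}s_j\Bigr),\qquad x\ge0, \tag{16}$$

with all $C_J\ne0$. The same holds for $T_k(S)$ with other nonzero constants. In particular, $T_M$ has no zero, and $T_{M+1}=T_{M+1}(S)=0$.

*Positivity.* Suppose that $T_k(x_o)=0$ for some $k<M$ and $x_o\ge0$. Then there is a polynomial $p\ne0$ of degree less than $k$ such that $u_0:=p(D)f$ and its first $k-1$ derivatives vanish at $x_o$. Define

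$$u_i:=(s_i+D)u_{i-1}=e^{-s_ix}(e^{s_ix}u_{i-1})',\qquad 1\le i\le k .$$

On $(-\infty,0)$ we have $u_0=\sum_j\beta_jp(s_j)e^{s_jx}\not\equiv0$. Each function $e^{s_ix}u_{i-1}$ vanishes at $-\infty$ and at $x_o$. By the mean value theorem and induction, $u_i$ has at least $i$ sign changes on $(-\infty,x_o)$. But $u_k=p(D)u$, where $u:=\prod_{i\le k}(s_i+D)f$ belongs to $C^k$ and is totally positive by (TP1). This contradicts (TP4).

Thus $T_1,\dots,T_M>0$ by (TP3), so $q_1,\dots,q_{M-1}>0$, while $q_M=0$. By (7), (TP2) and (TP3), $E_k\ge0$. For $k<M$, (11) shows inductively that $E_k$ is strictly decreasing, hence positive. Also $E_M=0$, so $r_{M-1}=0$.

*Boundary values.* By (5), (7) and (16), both $b_k$ and $g_k^*$ tend to $s_{k+1}$ at infinity. For $k<M$, the function $T_k$ is even and differentiable on $\mathbb R$, so $T_k'(0)=0$. Consequently,

$$b_0(0)=\dots=b_{M-2}(0)=0,\qquad b_{M-1}(0)=s_1+\dots+s_M>0 .$$

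*The functions $b_k$.* For $1\le k<M$ let $y_k:=b_k-b_{k-1}$. Then $y_k'=q_{k+1}-2q_k+q_{k-1}$. So Lemma 2 applies with $z_k:=-q_k'$, which equals $q_ky_k$ for $1\le k<M$. Since $N(0)=0$, we obtain $N\equiv0$. Moreover $b_0\ge0$, because $b_0'=q_1>0$.

*The functions $g_k^*$.* Now let $y_k:=\log(g_k^*/g_{k-1}^*)$ for $1\le k<M$. By (13),

$$y_k'=r_k-2r_{k-1}+r_{k-2}.$$

So Lemma 2 applies with $z_k:=-r_{k-1}'$, which equals $r_{k-1}(g_k^*-g_{k-1}^*)$ for $1\le k<M$. It remains to show that $N(0)=0$.

Otherwise $I:=\{k:y_k(0)<0\}$ is nonempty, and $N'(0+)\ge-\sum_{k\in I}y_k'(0)$. A maximal block $\{i,\dots,j\}$ of $I$ contributes

$$(r_{j-1}-r_j)(0)+(r_{i-1}-r_{i-2})(0)$$

to the right-hand side. At $0$ we have $r_l=g_l^*$ for $0\le l\le M-2$, and $r_{M-1}\le g_{M-1}^*$. Hence the first term is positive, because $y_j(0)<0$. The second is nonnegative, because $i=1$ or $y_{i-1}(0)\ge0$. Thus $N'(0+)>0$, contrary to Lemma 2. ∎

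**Proof of Theorem 1.** If all $q_k$, $k\ge1$, are positive, then (5) shows inductively that all $T_k$ are positive. By (TP3) and (TP1), and since $f$ is even and smooth, $f\in\mathcal F$.

Conversely, let $f\in\mathcal F$. For $n\ge2$, take those $s_j$ with $j\le n$ and, if $\gamma>0$, also $n$ copies of $\sqrt{2n/\gamma}$. The corresponding finite products in (4) decrease to $\hat f$, and the $n$-th one is $O(|t|^{-2n})$. Make the chosen numbers distinct by multiplying them with factors in $[1-1/n,1]$. This decreases the products and does not change their limit. We obtain densities $f_n$ as in Lemma 3. By Fourier inversion and dominated convergence, $f_n^{(d)}\to f^{(d)}$ uniformly for every $d$.

Since

$$(-1)^jf^{(l+j)}(0)=\frac1{2\pi}\int(it)^l\,\overline{(it)^j}\,\hat f(t)\,dt,$$

each $T_k(0)$ is a positive Gram determinant. For $f_n$ with $n>k$, the function $q_k=-(\log T_k)''$ is non-increasing on $[0,\infty)$, and $T_k'(0)=0$. Hence

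$$T_k(x)\ge T_k(0)\exp(-q_k(0)x^2/2).$$

This inequality passes to the limit, so $T_k>0$ and $q_k>0$ on $\mathbb R$ for $f$ itself. As in Lemma 3, it follows that $E_k>0$ on $\mathbb R$. Therefore $b_k$ and $g_k^*$ are the pointwise limits of their counterparts for $f_n$, and (14) follows.

On $(0,\infty)$ we have $b_k\ge b_0>0$, because $b_0'=q_1>0$. Thus $P_k>0$, and (10) gives the signs in (15). Since $h_{k+2}=h_k[g]$ with some $g>b_k$, the Recipe gives the remaining inequalities.

Finally, $b_k$ is odd and $q_k$ is even, so $P_k(-x)=(-1)^kP_k(x)$ and $Q_k(-x)=(-1)^{k-1}Q_k(x)$. Together with $S(-x)=1-S(x)$, formula (10) yields

$$P_k(x)=E_k(-x)+(-1)^kE_k(x). \tag{17}$$

By (11), this implies $P_k'=q_kP_{k-1}>0$ on $(0,\infty)$ for $k\ge1$. Also $(\log(E_k/S))'=g_0^*-g_k^*\le0$ there. Hence $|\Delta_{k-1}|/S=E_k/(SP_k)$ is decreasing. ∎

## 4 Approximation Errors

Theorem 1 does not say that the upper and lower bounds meet. The next result shows that they do, and how fast.

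**Theorem 2.** *Let $f\in\mathcal F$ and $x>0$. For all $k\ge0$,*

$$|\Delta_k(x)|\le\frac1{\exp\bigl(\sqrt{2k+2}\,x/\sigma\bigr)-(-1)^k}. \tag{18}$$

*Moreover,*

$$\lim_{k\to\infty}\frac{\log|\Delta_k(x)|}{\sqrt k}=-\frac{2x}{\sqrt\gamma}, \tag{19}$$

*where the right-hand side is $-\infty$ if $\gamma=0$.*

*The exponent in (18) is asymptotically optimal: if $k,C,\lambda$ are such that $|\Delta_k(x)|\le Ce^{-\lambda x/\sigma}$ for all $f\in\mathcal F$ and all $x\ge\sigma$, then $\lambda\le\sqrt{2k+4}$.*

Note that $\gamma\le\sigma^2$, with equality only for Gaussian densities. In the sense of (19), Laplace's own fraction is therefore the slowest among all $f\in\mathcal F$ with variance one. The smaller exponent in (18) is forced by densities which vary with $k$. For a given $k$, the best exponent lies between $\sqrt{2k+2}$ and $\sqrt{2k+4}$; we have not determined it exactly.

The proof rests on a substitute for the Gaussian identity $q_k=k$. We derive it by the integration by parts which underlies Freud's (1976) equations for recurrence coefficients, and use total positivity to control the resulting terms.

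**Lemma 4.** *For $f\in\mathcal F$ and $k\ge1$,*

$$0\le k-\gamma q_k\le\sum_j\min\Bigl\{2,\frac{b_k^2+2q_k}{s_j^2}\Bigr\}\qquad\text{on }\mathbb R. \tag{20}$$

*In particular, $b_k^2+2q_k\ge2k/\sigma^2$.*

**Proof of Lemma 4.** By symmetry it suffices to consider $x\ge0$. The Fourier transform of $yf(y)$ is

$$-i\hat f'(t)=\hat f(t)\Bigl(i\gamma t+\sum_j\frac{2it}{s_j^2+t^2}\Bigr),$$

and that of $A_{\varepsilon,s}$ is $\hat f(t)/(s+i\varepsilon t)$ for $s>0$. Hence

$$yf(y)=-\gamma f'(y)-\sum_j\sum_{\varepsilon=\pm1}\varepsilon A_{\varepsilon,s_j}(y).$$

The series over $j$ may be differentiated termwise, because $\sum_js_j^{-2}<\infty$ and $\hat f$ decays faster than any power.

We apply $p(D)$ with $p:=\pi_k\pi_{k-1}$ and evaluate at $y=x$. By orthogonality, the left-hand side gives

$$xL(p)+L(p')=kL(\pi_{k-1}^2)=(-1)^{k-1}k\,m_{k-1},$$

and the term $-\gamma f'$ gives $-\gamma L(\pi_k^2)=(-1)^{k-1}\gamma q_km_{k-1}$. Next, $\pi_{k-1}(z)-\pi_{k-1}(\varepsilon s)$ is the product of $z-\varepsilon s$ and a polynomial of degree less than $k$. Since $(D-\varepsilon s)A_{\varepsilon,s}=-\varepsilon f$, orthogonality yields

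$$-\varepsilon\,p(D)A_{\varepsilon,s}(x)=-\varepsilon\,\pi_{k-1}(\varepsilon s)\,\pi_k(D)A_{\varepsilon,s}(x)=(-1)^{k-1}v_{k-1}a_k .$$

Altogether,

$$k=\gamma q_k+\sum_j\sum_{\varepsilon=\pm1}\theta_{\varepsilon,j},\qquad \theta_{\varepsilon,j}:=\frac{v_{k-1}a_k}{m_{k-1}},$$

where $v_l$ and $a_l$ are formed with $\varepsilon$ and $s=s_j$.

By (TP1), the function $s_jf-\varepsilon f'$ is totally positive, because the operator $s_j-\varepsilon D$ cancels one linear factor in the denominator of (4). Thus (7), (TP2) and (TP3) show that all $v_l$ and $a_l$ are nonnegative. By (9), $\theta:=\theta_{\varepsilon,j}$ lies in $[0,1]$.

Let $d:=s_j$ if $\varepsilon=1$, and $d:=\max(s_j-b_k,0)$ if $\varepsilon=-1$. Since $0\le b_{k-1}\le b_k$ by (14), the recursions (8) give $v_k\ge dv_{k-1}$ and $q_ka_{k-1}\ge da_k$. Consequently,

$$q_k(1-\theta)=\frac{v_k\,q_ka_{k-1}}{m_{k-1}}\ge d^2\theta,\qquad\text{that is,}\qquad\theta\le\frac{q_k}{q_k+d^2}.$$

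For $\varepsilon=1$ this is at most $q_k/s_j^2$. For $\varepsilon=-1$, the Cauchy–Schwarz inequality gives

$$s_j^2\le(d+b_k)^2\le(d^2+q_k)(1+b_k^2/q_k),$$

so $\theta\le(q_k+b_k^2)/s_j^2$. This proves (20). The last assertion follows from $\sigma^2/2=\gamma/2+\sum_js_j^{-2}$. ∎

**Proof of Theorem 2.** For $k\ge1$ let $\psi_k:=g_k^*+r_k=2g_k^*-b_k$, a positive function on $\mathbb R$. Since $b_k$ is odd,

$$\log\frac{E_k(-x)}{E_k(x)}=\int_{-x}^xg_k^*=\frac12\int_{-x}^x\psi_k .$$

So (10) and (17) give the exact formula

$$\frac1{|\Delta_{k-1}(x)|}=\exp\Bigl(\frac12\int_{-x}^x\psi_k\Bigr)+(-1)^k. \tag{21}$$

From (13) and $\psi_k^2=b_k^2+4g_k^*r_k$ we obtain

$$2\psi_k'=\psi_k^2-U_k,\qquad U_k:=b_k^2+2q_k+2q_{k+1}. \tag{22}$$

This implies that $\psi_k^2\ge\inf U_k$ everywhere. Indeed, if this failed at $x_o$, then $2\psi_k'\le\psi_k(x_o)^2-\inf U_k<0$ on all of $[x_o,\infty)$, which is impossible for a positive function. By Lemma 4, $\psi_k\ge\sqrt{2k}/\sigma$, and (21) yields (18).

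*The limit for $\gamma=0$.* For every $J$, (20) gives $k\le2J+U_k\sum_{j>J}s_j^{-2}$. Hence $\inf U_k/k\to\infty$, and (19) follows from (21).

*The limit for $\gamma>0$.* By (20), $q_n\le n/\gamma$. Thus for $x\ge0$,

$$b_0(x)+\dots+b_{n-1}(x)=\int_0^xq_n\le nx/\gamma\qquad\text{for all }n.$$

As $b_k(x)$ is non-decreasing in $k$, this forces $b_k(x)\le x/\gamma$. By dominated convergence, the right-hand side of (20) is now $o(k)$ locally uniformly. Therefore

$$q_k/k\to1/\gamma\quad\text{and}\quad U_k/k\to\mu^2\quad\text{locally uniformly},\qquad\mu:=2/\sqrt\gamma. \tag{23}$$

By (22), the function $\chi_k:=\psi_k/\sqrt k$ satisfies $2\chi_k'=\sqrt k\,(\chi_k^2-\mu^2+o(1))$. Fix $\delta\in(0,\mu)$ and let $x_o$ range over a bounded set. Then there is a constant $c>0$ such that the following holds for large $k$. If $\chi_k(x_o)\le\mu-\delta$, then $\chi_k'\le-c\sqrt k$ on $[x_o,x_o+1]$. If $\chi_k(x_o)\ge\mu+\delta$, then $(1/\chi_k)'\le-c\sqrt k$ on that interval. For large $k$, either case contradicts $\chi_k>0$. So $\chi_k\to\mu$ locally uniformly, and (21) gives (19).

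*Optimality.* Let $f_o$ be as in Lemma 3 with $M=k+2$. Its convolution with a centered Gaussian density of variance $\gamma$ lies in $\mathcal F$. As $\gamma\to0$, the variance converges, and so do the tail function and all derivatives at every $x>0$. Hence the assumed bound also holds for $f_o$ and large $x$.

For $f_o$ we have $|\Delta_k|=E_{M-1}/P_{M-1}$. Here $P_{M-1}$ is bounded on $[0,\infty)$, since the $b_l$ and $q_l$ are. By (7) and (16), $e^{s_Mx}E_{M-1}(x)$ has a positive limit. Thus $\lambda\le s_M\sigma$. Letting all $s_j$ tend to $1$ gives $\lambda\le\sqrt{2M}$. ∎

## 5 Bounds on the Closed Half-Line

The bounds (15) are uninformative at $0$. As in the Gaussian case, this can be repaired by changing the last denominator.

**The constants $c_k^*$.** For $f\in\mathcal F$ let $c_k^*:=g_k^*(0)^2$. By (12),

$$c_0^*=4f(0)^2,\qquad c_k^*=q_k(0)^2/c_{k-1}^* .$$

For $f=\phi$ these are the constants of Dümbgen (2010). We also set

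$$\bar g_k:=b_k/2+\sqrt{b_k^2/4+q_{k+1}},\qquad\bar\Delta_k:=\Delta_k[\bar g_k].$$

**Theorem 3.** *Let $f\in\mathcal F$. For all $k\ge0$ we have $q_k(0)\le c_k^*\le q_{k+1}(0)$, and on $[0,\infty)$,*

$$(-1)^k\bar\Delta_k\le0,\qquad(-1)^k\Delta_k\bigl[b_k+\sqrt{c_k^*}\bigr]\le0 .$$

*The second bound is exact at $0$. For $k\ge1$, $|\bar\Delta_k|<|\Delta_{k-1}|$ on $(0,\infty)$. Finally,*

$$\lim_{k\to\infty}\ \sup_{x\ge0}\frac{|\bar\Delta_k(x)|}{S(x)}=0\quad\text{if and only if}\quad\lim_{k\to\infty}\frac{q_{k+1}(0)}{q_k(0)}=1, \tag{24}$$

*and this is the case whenever $\gamma>0$.*

For $f=\phi$, the first family consists of the bounds of Birnbaum, Sampford and Shenton described in the introduction. The second is the case $\lambda_k=1$ of Dümbgen's Lemma 3.

**Illustration.** For $a>0$, the density proportional to $\cosh(x)^{-a}$ belongs to $\mathcal F$, with $\gamma=0$ and $s_j=a+2j-2$ for $j\ge1$. Recursion (3) gives

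$$b_k(x)=(a+2k)\tanh x,\qquad q_k(x)=k(a+k-1)/\cosh(x)^2,$$

so the condition in (24) holds. It fails for $\gamma=0$ and $s_j=2^j$, because there (20) yields $q_{2J+1}(0)\ge4^J$ for all $J$.

**Proof of Theorem 3.** On $[0,\infty)$, (12) and (14) give

$$g_k^*(g_k^*-b_k)=g_k^*r_k\le g_{k+1}^*r_k=q_{k+1},$$

and, for $k\ge1$, $q_k=g_k^*r_{k-1}\le g_k^*g_{k-1}^*\le(g_k^*)^2$. Thus

$$\sqrt{q_k}\le g_k^*\le\bar g_k. \tag{25}$$

At $x=0$ this gives the inequalities for $c_k^*$. Since $r_k$ is non-increasing, we also have $g_k^*\le b_k+\sqrt{c_k^*}$, with equality at $0$. The Recipe now yields both bounds. Furthermore, $h_k[\bar g_k]=h_{k-1}[g]$ with $b_{k-1}<g\le g_{k-1}^*$, so $|\bar\Delta_k|<|\Delta_{k-1}|$.

*Necessity in (24).* At $x=0$, the value $h_k[g]$ is a constant multiple of $g^{(-1)^k}$, and $\bar g_k^2=q_{k+1}=(c_k^*c_{k+1}^*)^{1/2}$. Hence

$$1+\bar\Delta_k(0)/S(0)=(c_k^*/c_{k+1}^*)^{(-1)^k/4}.$$

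If this tends to $1$, then so does $q_{k+1}(0)/q_k(0)=(c_{k+1}^*/c_{k-1}^*)^{1/2}$.

*Sufficiency in (24).* Write $q_k(0)=\kappa_k^2$ and $q_{k+1}(0)=(1+\delta_k)\kappa_k^2$, where $0\le\delta_k\to0$. By Lemma 4, $\kappa_k\to\infty$. For $x\ge0$ let $B(x):=\int_0^xb_k$. Since $(\log q_k)'\ge-b_k$, we have $q_k\ge\kappa_k^2e^{-B}\ge\kappa_k^2(1-B)$. Since $q_{k+1}$ is non-increasing, it follows that

$$B''=q_{k+1}-q_k\le\kappa_k^2(\delta_k+B),\qquad B(0)=B'(0)=0 .$$

Gronwall's argument gives $B(x)\le\delta_k(\cosh(\kappa_kx)-1)$, and then $b_k(x)\le\kappa_k\delta_k\sinh(\kappa_kx)$. By (25),

$$\kappa_ke^{-B/2}\le g_k^*\le\bar g_k\le b_k+\kappa_k\sqrt{1+\delta_k}.$$

So for any fixed $t>0$, both $g_k^*/\kappa_k$ and $\bar g_k/\kappa_k$ tend to $1$ uniformly on $[0,t/\kappa_k]$. As in the proof of Dümbgen's Theorem 1, we use that a map $g\mapsto b+q/g$ with $b\ge0$ and $q>0$ does not increase distances on the logarithmic scale. This shows that $|\log(1+\bar\Delta_k/S)|\le\log(\bar g_k/g_k^*)$, which tends to $0$ uniformly on $[0,t/\kappa_k]$.

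For $x\ge t/\kappa_k$, the monotonicity in Theorem 1 and formula (21) give

$$\frac{|\bar\Delta_k(x)|}{S(x)}\le\frac{|\Delta_{k-1}(t/\kappa_k)|}{S(t/\kappa_k)}\le\frac1{S(t/\kappa_k)\bigl(\exp\bigl(\int_0^{t/\kappa_k}g_k^*\bigr)-1\bigr)}\ \to\ \frac2{e^t-1}.$$

Since $t$ is arbitrary, (24) is proved. The assertion about $\gamma>0$ follows from (23). ∎

**Remark 1.** Symmetry cannot simply be dropped. The Gumbel density $f(x)=\exp(x-e^x)$ is totally positive, with $q_k(x)=ke^x$ and $b_k(x)=e^x-k-1$. Here (8) and (9) give $E_k=k!\,S$ and

$$(-1)^kP_k(x)/k!=\sum_{l\le k}(-e^x)^l/l!\ \to\ S(x).$$

By (10), $\Delta_k(x)\to-1$ for every $x$.

**Remark 2.** Not every Gaussian bound carries over in its literal form. Dümbgen's first refinement of Shenton's bounds amounts to $g_k^*r_k>c_k^*$ on $(0,\infty)$. For the logistic density proportional to $\cosh(x)^{-2}$, we have $g_k^*=(k+1)(1+\tanh)$ and $r_k=(k+1)(1-\tanh)$, so the opposite inequality holds.
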